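\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\newcommand*{\Swap}{\textsf{Swap}}
\newcommand*{\Path}{\textsf{Path}}
\newcommand*{\Fence}{\textsf{Fence}}
\newcommand*{\Settle}{\textsf{Settle}}
\newcommand*{\red}{\mathtt{R}}
\newcommand*{\blue}{\mathtt{B}}

\title{Cuts versus Data Movement in Dynamic Necklace Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necklace with $n$ colors can be split fairly among $k$ agents using $n(k-1)$ cuts. When the necklace changes, as it does in a fair hash map, beads must be handed from one agent to another. We study how many beads must move when $s$ spare cuts are allowed. For all $n,k\ge2$ and necklaces of up to $m\ge20nk$ beads, the optimal amortized cost of an update (one plus the number of beads that change owner) is $\Theta\bigl(1+\frac{m}{s+1}\bigr)$ for deterministic algorithms. For randomized algorithms against an oblivious adversary, it is $1+\frac{mnk}{(s+1)(s+nk)}$, up to a factor polylogarithmic in $m$. Thus, without spare cuts, $\Omega(m)$ beads may have to move per update, even for two colors. A deterministic algorithm with polylogarithmic cost needs a nearly linear number of cuts. In contrast, we give a polynomial-time randomized algorithm that maintains exact fairness at polylogarithmic cost with $O(\sqrt{mnk}\log m)$ cuts, which is optimal up to polylogarithmic factors.
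\end{abstract}

\section{Introduction}
Dynamic necklace splitting was introduced by Advani, Asudeh, Dehghankar, and Sintos~\cite{Advani2025} as a model for updating fair hash maps. This paper determines how much data such updates must move, as a function of the number of cuts allowed. The bounds are tight up to a constant factor for deterministic algorithms and up to a polylogarithmic factor for randomized ones.

\subsection{Problem Setup}
A \emph{necklace} is a string of at most $m$ beads, each having one of $n$ colors. An \emph{allocation} gives each bead to one of $k$ agents. A \emph{cut} is a pair of adjacent beads with different owners, and the cuts divide the necklace into \emph{pieces}. An allocation is \emph{fair} if, for every color, the numbers of beads held by any two agents differ by at most one. If $k$ divides the number of beads of a color, this means exact equality. An allocation is \emph{valid} if it is fair and has at most $n(k-1)+s$ cuts. We call $s$ the number of \emph{spare cuts}.

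An algorithm receives the following updates one at a time and must hold a valid allocation after each.
\begin{description}
\item[Relocation] One bead is moved to a new position.
\item[Insertion] One bead is added.
\item[Deletion] One bead is removed.
\end{description}
Every update considered in~\cite{Advani2025} is a sequence of these. In our algorithms, a relocation is treated as a deletion followed by an insertion.

The \emph{cost} of an update is one plus the number of beads whose owner changes. An algorithm has \emph{amortized cost} at most $a$ if every sequence of $T$ updates has expected total cost at most $aT+a_0$, where $a_0$ does not depend on the sequence. The adversary is \emph{oblivious}: the sequence is fixed before the algorithm makes any random choices. Randomized algorithms must be valid with probability one.

\subsection{Contributions}
Our main result is the following. All hidden constants are absolute.

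\begin{theorem}\label{thm:main}
Let $n,k\ge2$, $s\ge0$, and $m\ge20nk$, and put
\[\rho=\frac{m}{s+1}\cdot\frac{nk}{s+nk}\,.\]
\begin{enumerate}
\item The optimal amortized cost of a deterministic algorithm is $\Theta\bigl(1+\frac{m}{s+1}\bigr)$.
\item Against an oblivious adversary, the optimal amortized cost of a randomized algorithm is $\Omega(1+\rho)$ and $O\bigl((1+\rho)\log^{10}m\bigr)$.
\end{enumerate}
The lower bounds use only relocations and allow unlimited computation. The upper bounds are achieved in (expected) polynomial time per update when $s$ is at least a sufficiently large constant times $nk\log m$.
\end{theorem}

For smaller $s$, the upper bounds call the necklace splitting theorem as a subroutine, and we make no claim about their running time. The theorem has three main parts.
\begin{itemize}
\item For $s+1\le k/78$, we construct two necklaces that are $O(s+1)$ relocations apart, such that all of their valid allocations disagree on $\Omega(m)$ beads. This lower bound holds even if the updates are known in advance (Section~\ref{sec:few}).
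\item For larger $s$, we prove lower bounds of $\Omega(m/(s+1))$ for deterministic algorithms and $\Omega(\rho)$ for randomized ones (Section~\ref{sec:many}).
\item We design a randomized algorithm, \Settle{}, whose cost decreases quadratically in $s$ (Section~\ref{sec:settle}). For fixed $n$ and $s\ge k\polylog m$, its running time on a real RAM is also $(1+\rho)\polylog m$ (Appendix~\ref{sec:time}).
\end{itemize}
Table~\ref{tab:results} lists three special cases.

\begin{table}[ht]
\centering
\caption{Optimal amortized cost for $n,k\ge2$ and $m\ge20nk$.}
\label{tab:results}
\begin{tabular}{ccc}
\toprule
Spare cuts $s$ & Deterministic & Randomized, oblivious adversary\\
\midrule
$0$ & $\Theta(m)$ & $\Theta(m)$\\
$\Theta(nk)$ & $\Theta(m/(nk))$ & $\Theta(m/(nk))$\\
$\Theta(\sqrt{mnk})$ & $\Theta\bigl(\sqrt{m/(nk)}\bigr)$ & $O(\log^{10}m)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Data Structures}
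As in~\cite{Advani2025}, the necklace is a doubly linked list in which every bead records its owner. An update is specified by pointers into the list. In this representation, the cost of an update is a lower bound on its running time. A structure that stores owners only implicitly might be updated faster, but our lower bounds still apply to the number of beads that it reassigns.

\subsection{Related Work}
Alon~\cite{Alon1987} proved that $n(k-1)$ cuts suffice when $k$ divides the number of beads of each color. Alon, Moshkovitz, and Safra~\cite{Alon2006} removed the divisibility assumption: every necklace has a fair allocation, in the sense above, with at most $n(k-1)$ cuts. Finding one is PPA-complete already for $k=2$~\cite{FilosRatsikas2019}. Alon and Graur~\cite{Alon2021} find a fair allocation with $O(nk\log m)$ cuts in polynomial time. They also study an online model in which decisions cannot be revised.

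For two colors and no spare cuts, Advani et al.~\cite{Advani2025} exchange adjacent beads in $O(m/k)$ time (\Swap{}) and perform arbitrary relocations in $O(m)$ worst-case time (\Path{}). With $2k$ spare cuts, their \Fence{} algorithm takes $O(m/k)$ amortized time. Theorem~\ref{thm:main} shows that the last two bounds are optimal in their representation, even with randomization. In particular, the bound for \Swap{} cannot be extended to arbitrary relocations. Advani and Asudeh~\cite{Advani2026} treat a planar version of the dynamic problem. We know of no earlier lower bounds on data movement for dynamic necklace splitting, and of no earlier algorithm that improves on the $m/s$ trade-off of \Fence{}.

The closest work on the algorithmic side is that of Gupta et al.~\cite{Gupta2022}, who maintain a balanced signing of vectors in $\mathbb R^n$ with $O(n\log T)$ amortized sign changes per inserted or deleted vector. In our setting the vectors describe intervals of about $m/s$ beads, so even one sign change per update is as costly as \Fence{}. We need $o(1)$ changes per update, and we obtain this by using the fact that the vectors change slowly. Oblivious adversaries are also known to be much weaker than adaptive ones in online vector balancing~\cite{Alweiss2021}.

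\Settle{} uses several known ideas. It assigns intervals to random owners, as in consistent hashing~\cite{Karger1997}, and rebuilds on geometric time scales, as in Bentley and Saxe~\cite{Bentley1980}. It also uses the rounding method of Alon and Graur~\cite{Alon2021}, the outlier removal of Dunagan and Vempala~\cite{Dunagan2004}, and spectral approximation by sampling~\cite{Spielman2011,Tropp2012}.

\subsection{Applications}
In the fair hash maps of Shahbazi et al.~\cite{Shahbazi2024}, beads are ordered keys, colors are demographic groups, and agents are buckets. The cuts are the boundaries that must be stored, and each change of owner moves a record between buckets. Theorem~\ref{thm:main} is therefore a trade-off between memory and data movement. To keep every bucket exactly fair while moving polylogarithmically many records per update, about $\sqrt{mnk}$ boundaries are necessary and sufficient, provided the updates do not depend on the random choices.

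\section{Offline Algorithms}
\label{sec:offline}
The \emph{vector} of a set of beads is the element of $\mathbb Z^n$ that counts its colors. If agent $A$ holds a set with vector $u_A$ and the necklace has vector $u$, the \emph{imbalance} of the allocation is $\sum_A\|u_A-u/k\|_1$. The first lemma is the method of Alon and Graur~\cite{Alon2021}, stated for unequal shares (see also Aziz~\cite{Aziz2026}).

\begin{lemma}\label{lem:divide}
Suppose we are given disjoint intervals $r$ with vectors $v_r$, and shares $y_{rA}\ge0$ with $\sum_Ay_{rA}=1$ for each $r$. In polynomial time, we can allocate their beads with at most $nk\lceil\log_2m\rceil$ cuts inside the intervals, so that the vectors $u_A$ received by the agents satisfy $\sum_A\|u_A-\sum_ry_{rA}v_r\|_1\le2nk$.
\end{lemma}
\begin{proof}
Call an interval \emph{shared} if at least two of its shares are positive. Vary the shares of the $p$ shared intervals while preserving every agent's fractional vector, and move to a vertex of the resulting polytope. There are $p+nk$ equations, so at most $p+nk$ of these shares are positive at the vertex. Hence at most $nk$ intervals remain shared. Halve each of them that has more than one bead, give both halves the same shares, and repeat. After $\lceil\log_2m\rceil$ halvings and a final move to a vertex, at most $nk$ single beads are shared. Assigning each to an arbitrary agent adds at most $2$ to the error.
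\end{proof}

\begin{lemma}\label{lem:repair}
An allocation with imbalance $D$ can be made fair by reassigning at most $D+nk$ beads, each of which adds at most two cuts.
\end{lemma}
\begin{proof}
Fix any fair table of bead counts. It is within $\ell_1$-distance $D+nk$ of the current table. For each color, pass beads from agents above their target to agents below it.
\end{proof}

We call this step a \emph{repair}. Applying Lemma~\ref{lem:divide} to the whole necklace with shares $1/k$ and then repairing gives a fair allocation with $O(nk\log m)$ cuts. We call it the \emph{offline allocation}.

\section{Few Spare Cuts}
\label{sec:few}

\subsection{The \Fence{} Algorithm}
We restate \Fence{}~\cite{Advani2025} for our updates. An inserted bead goes to an agent with the fewest beads of its color. If a deletion leaves two agents differing by two in some color, one bead of that color passes from a richest agent to the poorest. Such a \emph{fence step} preserves fairness, has constant cost, and adds at most two cuts.

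\begin{proposition}\label{prop:fence}
There is a deterministic algorithm with amortized cost $O\bigl(1+\frac m{s+1}\bigr)$. It takes polynomial time if $s$ is at least a sufficiently large constant times $nk\log m$.
\end{proposition}
\begin{proof}
Start from a fair allocation with at most $n(k-1)$ cuts~\cite{Alon2006}. Handle $\lfloor s/2\rfloor$ updates by fence steps, and start again at the next update, reassigning at most $m$ beads. If the offline allocation is guaranteed to have at most $s/2$ cuts, use it instead, with $\lfloor s/4\rfloor$ fence steps between restarts.
\end{proof}

\subsection{A Matching Lower Bound}
Our lower bounds may use only some of the colors. For each unused color, we append $k$ consecutive beads of that color to the necklace. These beads must have distinct owners, so each unused color consumes $k-1$ cuts. The appended beads number at most $nk\le m/2$.

\begin{theorem}\label{thm:few}
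Let $n\ge2$, $k\ge78(s+1)$, and $m\ge20nk$. There are necklaces $S$ and $S'$, which differ by $96(s+1)$ relocations, such that every valid allocation of $S$ and every valid allocation of $S'$ disagree on $\Omega(m)$ beads. Consequently, every algorithm has amortized cost $\Omega(m/(s+1))$.
\end{theorem}
\begin{proof}
We use two colors, red ($\red$) and blue ($\blue$), for which at most $2(k-1)+s$ cuts are available. Let
\[N=24(s+1),\qquad w=\lfloor4k/N\rfloor-2\ge11,\qquad g=\lfloor m/(38k)\rfloor\ge1\,.\]
A \emph{segment} is the string $(\red^g\blue)^{2w}$ together with four extra blue beads. In $S$, the extra beads follow the $w$th copy of $\red^g\blue$. In $S'$, they follow the last copy. The \emph{head} consists of $N$ segments, followed by enough copies of $\red^g\blue$ to make $8k$ blue beads in all. It is followed by a \emph{tail} of enough red beads to make $11gk$ red beads in all. This uses at most $19gk\le m/2$ beads, and $4N$ relocations turn $S$ into $S'$.

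First, we describe the valid allocations of either necklace. Separate the head from the tail, so that there are at most $2k+s$ pieces. Each agent needs $8$ blue and $11g$ red beads. Any $p$ pieces of the head with $8$ blue beads in total contain at most $(8+p)g$ red beads. Thus every agent has at least two pieces, and an agent with exactly two has one in the head and one in the tail. The agents with three or more pieces hold at most $3s$ pieces together. Hence all but $3s$ pieces of the head contain exactly $8$ blue beads.

Now fix valid allocations of $S$ and $S'$. Call a segment \emph{clean} if, in both allocations, every piece that meets it has exactly $8$ blue beads. A piece has at most $8$ blue beads, so it meets at most two segments. Therefore, at least $N-12s\ge N/2$ segments are clean.

Consider a clean segment and number its red runs $1,\dots,2w$. Say that a run $x\ge2$ is \emph{cut} if a cut lies inside it or at one of its ends. Consecutive cuts are separated by exactly $8$ blue beads. Hence a run has at most one cut, and whether it is cut depends only on the number of blue beads to its left, modulo $8$. For some residues $a$ and $a'$ modulo $8$, the cut runs are therefore as follows:
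\[x\equiv a'\ \text{ in }S';\qquad x\equiv a\ \text{ in $S$, if }x\le w;\qquad x\equiv a+4\ \text{ in $S$, if }x>w\,.\]
One of $a$ and $a+4$ is not congruent to $a'-1$, $a'$, or $a'+1$. In the corresponding half of the segment, take a run $x\ge3$ that is cut in $S$ and has both neighbors in that half. In $S$, runs $x-1$ and $x+1$ lie in adjacent pieces, so they have different owners. In $S'$, they lie in the same piece. Thus all $g$ beads of one of these two runs change owner.

There are at least $\lfloor(w-3)/8\rfloor=\Omega(w)$ such runs $x$ in each clean segment. The allocations therefore disagree on $\Omega(Nwg)=\Omega(m)$ beads. The last claim follows by alternating between $S$ and $S'$.
\end{proof}

\section{Many Spare Cuts}
\label{sec:many}
With more spare cuts, we can no longer force the shape of the allocation. Instead, we arrange that an agent can gain many blue beads only by making many cuts or by taking many red beads with them.

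Fix integers $1\le z\le n/2$ and $\lambda\ge1$. Let $C=2k+\lceil s/z\rceil$, let $N$ be a multiple of $2k$ with $24C\le N\le25C$, and let $g=\lfloor m/(3zN\lambda)\rfloor$. Assume for now that $g\ge1$. The necklace has $z$ \emph{zones}, each with its own two colors, which we call red and blue. A zone consists of $N$ \emph{cells}. Half of the cells are \emph{rich} and have the form $(\red^g\blue)^\lambda$, and the others have the form $\red^{g\lambda}$. The zones use at most $m/2$ beads, and the number of beads of each color is divisible by $k$. After accounting for the unused colors and separating the zones, a valid allocation has at most $2z(k-1)+s+z\le zC$ pieces in the zones.

In each \emph{round}, the adversary chooses a new set of rich cells in every zone and reaches it by relocating at most $zN\lambda/2$ blue beads. For a cell $i$, let $f_{Ai}$ be the fraction of its red beads that agent $A$ owns at the start of the round. Within each zone, $\sum_if_{Ai}=N/k$. Using the \emph{new} rich cells, define
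\[D=\sum_{\text{zones}}\ \sum_A\ \Bigl|\sum_{i\text{ rich}}f_{Ai}-\frac N{2k}\Bigr|\,.\]

\begin{lemma}\label{lem:round}
At least $\frac g2(\lambda D-zC)$ red beads change owner during the round.
\end{lemma}
\begin{proof}
For each zone and agent, take the absolute difference between $g\lambda N/(2k)$ and the number of red beads that the agent owns in the new rich cells. Let $\Psi$ be the sum of these differences. At the start of the round, $\Psi=g\lambda D$.

At the end of the round, the rich cells of a zone concatenate to $(\red^g\blue)^{\lambda N/2}$. A piece with $\beta$ blue beads thus has between $(\beta-1)g$ and $(\beta+1)g$ red beads in rich cells. Each agent has $\lambda N/(2k)$ blue beads per zone, so $\Psi\le gzC$. Reassigning one red bead changes $\Psi$ by at most $2$.
\end{proof}

Call a cell \emph{pure} if one agent owns all of its red beads at the start of the round. At most $zC$ cells are impure.

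\subsection{Deterministic Algorithms}
\begin{theorem}\label{thm:det}
For $n,k\ge2$ and $m\ge20nk$, every deterministic algorithm has amortized cost $\Omega(m/(k+s))$.
\end{theorem}
\begin{proof}
Take $z=\lambda=1$. If $g=0$, the claimed bound is $O(1)$ and holds trivially. Otherwise, fix a set of $k_0=\lfloor k/2\rfloor$ agents. They own at least $Nk_0/k-C$ and at most $N/2$ pure cells. The adversary can predict the allocation, so it can make all of these cells rich. Then
\[D\ge\frac{Nk_0}{2k}-C\ge\frac N6-C\ge3C\,.\]
By Lemma~\ref{lem:round}, each round has cost at least $gC$, and it has at most $N/2$ updates. The amortized cost is $\Omega(g)=\Omega(m/(k+s))$.
\end{proof}

\subsection{Randomized Algorithms}
\begin{theorem}\label{thm:rand}
For $n,k\ge2$, $m\ge20nk$, and every integer $1\le z\le n/2$, every randomized algorithm has amortized cost $\Omega\bigl(mzk/(zk+s)^2\bigr)$ against an oblivious adversary.
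\end{theorem}
\begin{proof}
Take $\lambda=\lceil32C/\sqrt{Nk}\rceil=\Theta(\sqrt{C/k})$. The claimed bound is $\Theta(m/(zN\lambda^2))$, so it is trivial if $g=0$. In every round and zone, the adversary draws a uniformly random perfect matching of the cells and makes a random cell of each pair rich. These choices are independent of the numbers $f_{Ai}$.

Fix a zone and its matching, and let $V_A=\sum_{\{i,i'\}}(f_{Ai}-f_{Ai'})^2$, where the sum is over the matched pairs. Note that $V_A\le\sum_if_{Ai}=N/k$. The contribution of $A$ to $D$ in this zone is $\frac12\bigl|\sum\pm(f_{Ai}-f_{Ai'})\bigr|$, with independent uniform signs. Khintchine's inequality gives $\E|\sum\pm a_i|\ge\frac12(\sum a_i^2)^{1/2}$, so the expected contribution is at least
\[\tfrac14\sqrt{V_A}\ \ge\ \tfrac14V_A\sqrt{k/N}\,.\]

Next, we average over the matching. The sum $\sum_AV_A$ is at least the number of pure cells whose partner is pure and has a different owner. Suppose the zone has $d$ impure cells. Each pure cell has at least $N-d-N/k\ge N/2-d$ such possible partners. Hence
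\[\E\sum_AV_A\ge\frac{(N-d)(N/2-d)}N\ge\frac N2-\frac{3d}2\,.\]
Summed over the zones, this is at least $z(N/2-3C/2)\ge zN/4$. Therefore $\E D\ge z\sqrt{Nk}/16$, and $\lambda\E D\ge2zC$.

By Lemma~\ref{lem:round}, a round has expected cost at least $gzC/2$, and it has at most $zN\lambda/2$ updates. By averaging, there are arbitrarily long fixed sequences whose expected cost per update is $\Omega(g/\lambda)=\Omega(m/(zN\lambda^2))$.
\end{proof}

\section{The \Settle{} Algorithm}
\label{sec:settle}
We now match Theorem~\ref{thm:rand} up to a polylogarithmic factor. We divide the necklace into blocks and give each block to a random agent. The updates do not depend on these choices, so the resulting errors behave like random noise.

We cancel the noise of a large set of blocks by dividing a random $1/M$ fraction of them unevenly among the agents. This sample receives only a $1/M$ fraction of the later updates in expectation, so it stays accurate for a time proportional to $M$. Two kinds of blocks need more attention: those whose vectors are too unusual for a sample to represent, and those that change quickly. Both kinds are few, and we pass them to a level with a smaller value of $M$. The small error that remains is repaired bead by bead.

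\subsection{Blocks and Batches}
Let $L\ge c\log_2m$ be an integer, where $c$ is a sufficiently large absolute constant. Let $q\ge1$ be an integer with $b:=nkq\le m$. A \emph{batch} consists of $b$ insertions and deletions, and a \emph{phase} consists of $q$ batches. Each phase starts from scratch. Within a phase, \emph{time} $t\in\{0,\dots,q-1\}$ is the moment after $t$ batches.

At time $0$, we divide the necklace into $b$ consecutive \emph{blocks}, possibly empty, of at most $\lceil m/b\rceil$ beads each. An inserted bead joins the block of its predecessor, or the first block if it has none. After every $q$th update, we \emph{split} a largest block, replacing it by its two halves, which are new blocks. Thus each batch has $nk$ splits, and at most $2b$ blocks exist at any moment. The blocks depend only on the update sequence.

\begin{lemma}\label{lem:size}
Every block has at most $\mu:=\lceil m/b\rceil+qL$ beads for as long as it exists.\footnote{Lemmas~\ref{lem:size}, \ref{lem:outliers}, and~\ref{lem:sample} are proved in Appendix~\ref{sec:tools}.}
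\end{lemma}

After a block $x$ is split, we continue to use $x$ for the union of its descendants. An update \emph{hits} $x$ if it occurs in this union. Let $v_x(t)$ be the vector of $x$ at time $t$. Each hit changes this vector by $1$ in the $\ell_1$-norm.

Every block, when created, receives an independent and uniformly random agent as its \emph{home}. Let $\xi_{xA}=1-1/k$ if $A$ is the home of $x$, and let $\xi_{xA}=-1/k$ otherwise. The \emph{noise} of a set $X$ of blocks is
\[W_A(X,t)=\sum_{x\in X}\xi_{xA}\,v_x(t)\,.\]
This is the surplus of $A$ over a $1/k$ share of $X$ when each block of $X$ is given to its home. For fixed real numbers $\gamma_x$, Bernstein's inequality shows that, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bernstein}
\Bigl|\sum_x\xi_{xA}\gamma_x\Bigr|\le\sqrt{\frac{2L}k\sum_x\gamma_x^2}\ +\ L\max_x|\gamma_x|\,.
\end{equation}

\subsection{Levels}
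For a family $X$ of vectors, write $\Gamma(X)=\sum_{v\in X}vv^\top$. We write $\preceq$ for the positive semidefinite order. We need two standard tools.

\begin{lemma}[Outlier removal]\label{lem:outliers}
Let $U$ be a family of vectors in $\mathbb R^n$ with total $\ell_1$-norm at most $m$, and let $\tau>0$. In $\poly(n,\log m)\cdot(|U|+1)$ arithmetic operations, we can remove $O(n\tau^{-1}\log m)$ of them so that the remaining family $K$ satisfies $v^\top(I+\Gamma(K))^{-1}v\le\tau$ for all $v\in K$.
\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Let $F$ be positive definite, and suppose that $v^\top(F+\Gamma(X))^{-1}v\le p/L$ for all $v\in X$. Let $R$ contain each member of $X$ independently with probability $p>0$. With probability at least $1-ne^{-L/8}$, we have $F+\Gamma(X)\preceq2\bigl(F+\Gamma(R)/p\bigr)$.
\end{lemma}

Let $J\ge0$ be the least integer with $4^J\ge q$. For each \emph{level} $j\in\{0,\dots,J\}$, define
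\[M_j=2^j,\qquad\tau_j=\frac1{16LkM_j^2}\,.\]
Note that $M_J\le q$ and $J+1\le L$. Let $t_j$ be the time at which level $j$ was last built. Levels are built from the top down, so $t_J\le\dots\le t_0$. For a set $X$ of blocks, let $\Gamma_j(X)=\sum_{x\in X}v_x(t_j)v_x(t_j)^\top$.

Level $j$ produces a set $X_j$ of \emph{settled} blocks, whose noise it will cancel, and a set $Q_j$ of blocks that it passes down. An \emph{attempt} to build level $j$ at time $t$ sets $t_j=t$ and has three steps.
\begin{enumerate}
\item \textbf{Recall.} For each $i>j$, consider the blocks of $X_i$ that are not recalled by any level strictly between $j$ and $i$. Level $j$ \emph{recalls} those that have been split, or hit at least $q/M_j$ times, since time $t_{j+1}$. Let $H_{ij}$ be the set of these blocks. Put each of them in a set $R_{ij}$ independently with probability $1/M_j$.
\item \textbf{Filter.} If $j=J$, let $U_j$ consist of all current blocks. Otherwise, let $U_j$ consist of the current blocks that equal or descend from a block of $Q_{j+1}$ or of some $H_{ij}\setminus R_{ij}$. Apply Lemma~\ref{lem:outliers} to their current vectors with $\tau=\tau_j$. Let $Q_j$ be the removed blocks and $K_j$ the remaining ones.
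\item \textbf{Settle.} Form disjoint \emph{banks} $B_{j0},\dots,B_{jj}$ by independently placing each block of $K_j$ in $B_{jl}$ with probability $M_l/M_j^2$. These probabilities sum to $(2M_j-1)/M_j^2\le1$. Let $X_j$ be the blocks of $K_j$ that are in no bank.
\end{enumerate}
Put $H_{jj}=X_j$ and $R_{jj}=\varnothing$. For $i\ge j$, define
\[Z_{ij}=B_{ij}\cup R_{ij},\qquad G_{ij}=I+M_j\Gamma_i(Z_{ij})\,.\]
Both $H_{ij}$ and $Z_{ij}$ are subsets of $K_i$. We will use $Z_{jj}$ to cancel the noise of $X_j$. For $i>j$, we will use $Z_{ij}$ to reverse the cancellation for the recalled blocks $H_{ij}$.

The \emph{wear} of level $j$ is the number of hits on its banks $B_{jl}$ since time $t_j$, plus, for each $i>j$, the number of hits on $R_{ij}$ since time $t_i$. We repeat attempts until one satisfies the following conditions, where $c_1$ is a sufficiently large absolute constant.
\begin{description}
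\item[(A1)] $(M_l/M_j)^2\bigl(I+\Gamma_j(K_j)\bigr)\preceq2\bigl(I+M_l\Gamma_j(B_{jl})\bigr)$ for all $l\le j$.
\item[(A2)] $\Gamma_i(H_{ij})\preceq2G_{ij}$ for all $i\ge j$.
\item[(A3)] $|B_{jl}|\le c_1L^2nkM_l$ for all $l\le j$, and $|R_{ij}|\le c_1L^2nkM_j$ for all $i>j$.
\item[(A4)] The wear is at most $72b$.
\end{description}

At time $0$, we build levels $J,\dots,0$ in this order. At each later time $t$, we find the highest level $j$ such that $t-t_j=M_j$ or its wear exceeds $72b$. Level $0$ always qualifies. We discard levels $j,\dots,0$, including their recalls, and build them again in this order. Afterward, $t_0=t$, and every level $i$ has $t-t_i<M_i$ and wear at most $72b$.

Nothing in this construction depends on the homes. We record one consequence of it. For $i\ge j$, let $F_{ij}=I+M_j\Gamma_i(B_{ij})\preceq G_{ij}$. By the filter step and (A1) at level $i$, every $v=v_x(t_i)$ with $x\in K_i$ satisfies
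\begin{equation}\label{eq:leverage}
v^\top G_{ij}^{-1}v\le v^\top F_{ij}^{-1}v\le2(M_i/M_j)^2\tau_i=2\tau_j\,.
\end{equation}

\begin{lemma}\label{lem:attempts}
The expected number of attempts at level $j$ in a phase is at most $4q/M_j$.
\end{lemma}
\begin{proof}
Write $M=M_j$. Call an attempt \emph{bad} if it violates one of (A1)--(A3), or if its wear would exceed $72b$ at some time of the phase up to $t_j+M$. We show that, conditioned on all earlier random choices, an attempt is bad with probability at most $1/4$.

First, we bound the sizes of the sets. For $j<J$, at most $2Mb$ updates and $2Mnk$ splits have occurred since $t_{j+1}$. Hence
\[\sum_{i>j}|H_{ij}|\le\frac{2Mb}{q/M}+2Mnk\le4nkM^2\,.\]
Lemma~\ref{lem:outliers} gives $|Q_{j+1}|=O(L^2nkM^2)$, and each split adds one block, so $|U_j|=O(L^2nkM^2)$. This also holds for $j=J$, since $2b\le2nkM_J^2$. Therefore $\E|B_{jl}|=O(L^2nkM_l)$ and $\E|R_{ij}|\le4nkM$. By the Chernoff bound, each inequality in (A3) fails with probability at most $2^{-L}$.

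For (A1), apply Lemma~\ref{lem:sample} to $K_j$ with $F=I$ and $p=M_l/M^2$, which is allowed because $\tau_j\le p/L$. Then multiply the conclusion by $(M_l/M)^2\le1$. The case $l=j$ of (A1) implies the case $i=j$ of (A2). For $i>j$, apply Lemma~\ref{lem:sample} to $H_{ij}$, with the vectors at time $t_i$, $F=F_{ij}$, and $p=1/M$. Its hypothesis follows from~\eqref{eq:leverage}, and its conclusion implies (A2). By a union bound, (A1)--(A3) all hold with probability at least $7/8$.

Next, we bound the wear. The update sequence is fixed, and each block of $K_j$ joins a bank with probability at most $2/M$. The next $Mb$ updates thus hit the banks at most $2b$ times in expectation. A block of $H_{ij}$ with $i>j$ is not recalled by any level between $j$ and $i$. It therefore received at most $\sum_{l>j}q/M_l\le q/M$ hits between $t_i$ and $t_{j+1}$. Between $t_{j+1}$ and $t_j+M$, there are at most $3Mb$ updates in all. Hence the expected contribution of the sets $R_{ij}$ is at most
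\[\frac1M\Bigl(4nkM^2\cdot\frac qM+3Mb\Bigr)=7b\,.\]
By Markov's inequality, the wear exceeds $72b$ with probability at most $1/8$. This proves the claim.

Finally, let $N_j$ be the expected number of attempts at level $j$. It is finite, since each attempt is accepted with conditional probability at least $3/4$. Every attempt follows a build of level $j+1$ (or starts the phase, if $j=J$), follows a bad attempt, or replaces a build that lasted $M_j$ batches. With $N_{J+1}=1\le2q/M_J$, this gives
\[N_j\le N_{j+1}+\frac{N_j}4+\frac q{M_j}\,.\]
By downward induction, $N_j\le\frac43(2q/M_j+q/M_j)=4q/M_j$.
\end{proof}

\subsection{The Draft Allocation}
Consider a time $t$, after the levels have been rebuilt. Let $Y_i=X_i\setminus\bigcup_{j<i}H_{ij}$ be the blocks that are settled by level $i$ and not recalled. None of them has been split. Following the construction from the top level down, we see that every bead lies in exactly one of the sets $Y_i$, $Z_{ij}$ ($i\ge j$), and $Q_0$. We call the sets $Z_{ij}$ and $Q_0$ \emph{groups}.

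The \emph{draft} is the following allocation. Every block of every $Y_i$ goes to its home. The group $Q_0$ is divided by Lemma~\ref{lem:divide} with shares $1/k$. The group $Z_{ij}$ is divided when level $j$ is built, by applying Lemma~\ref{lem:divide} to its contents at that time with shares
\[y_{rA}=\frac1k+\epsilon_{ij}a_{rA},\qquad\text{where}\quad a_{rA}=M_j\,v_r(t_i)^\top G_{ij}^{-1}\,W_A(H_{ij},t_i)\quad\text{for }r\in Z_{ij}\,.\]
Here $\epsilon_{ij}=-1$ if $i=j$, and $\epsilon_{ij}=1$ if $i>j$. The shares of each block sum to $1$ because $\sum_A\xi_{xA}=0$. If any share is negative, we use shares $1/k$ for the whole group instead. This division stays in place until level $j$ is rebuilt. In the meantime, the draft gives any bead inserted into the group to the first agent.

\begin{lemma}\label{lem:draft}
At each time $t$, the draft has $O(L^3b)$ cuts. With probability at least $1-1/m$, its imbalance is $O(L^3b)$.
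\end{lemma}
\begin{proof}
Let $h_{ij}$ be the number of hits on $Z_{ij}$ since $t_i$. Then $\sum_{i\ge j}h_{ij}$ is the total wear of the levels, which is $O(Lb)$. There are at most $2b$ cuts between blocks. Each of the $O(L^2)$ groups was divided with $O(nkL)$ cuts, and each later insertion into a group adds at most two. This proves the first claim.

For the second, condition on all random choices other than the homes. This fixes all sets, times, and matrices. We will apply~\eqref{eq:bernstein} only $m^{O(1)}$ times, so all applications hold together with probability at least $1-1/m$.

\emph{The shares are nonnegative.} Fix $i\ge j$, and abbreviate $G=G_{ij}$, $H=H_{ij}$, and $v_x=v_x(t_i)$. For $r\in Z_{ij}$, we have $a_{rA}=\sum_{x\in H}\xi_{xA}\gamma_x$ with $\gamma_x=M_jv_r^\top G^{-1}v_x$. By~\eqref{eq:leverage} and the Cauchy--Schwarz inequality, $|\gamma_x|\le2M_j\tau_j\le1/(8Lk)$. By (A2) and~\eqref{eq:leverage},
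\[\sum_{x\in H}\gamma_x^2=M_j^2\,v_r^\top G^{-1}\Gamma_i(H)G^{-1}v_r\le2M_j^2\,v_r^\top G^{-1}v_r\le\frac1{4Lk}\,.\]
Thus~\eqref{eq:bernstein} gives $|a_{rA}|\le\frac1{\sqrt2\,k}+\frac1{8k}<\frac1k$.

\emph{Each group supplies the intended correction.} Write $W_A=W_A(H,t_i)$. By the definition of $G$,
\[\sum_{r\in Z_{ij}}a_{rA}v_r=(G-I)G^{-1}W_A=W_A-G^{-1}W_A\,.\]
For a coordinate vector $e$, condition (A2) gives $\sum_{x\in H}(e^\top G^{-1}v_x)^2\le2e^\top G^{-1}e\le2$. By~\eqref{eq:bernstein}, each coordinate of $G^{-1}W_A$ is $O(L)$ in absolute value.

Let $\Delta_A$ be the surplus of $A$ in the group at time $t$, that is, the vector of its beads in the group minus $1/k$ of the group's vector. Three further errors separate $\Delta_A$ from $\epsilon_{ij}W_A$, and we sum each over all agents. The shares were applied to $v_r(t_j)$ instead of $v_r(t_i)$. Since $\sum_A|a_{rA}|\le1$, this contributes at most $1$ per hit between $t_i$ and $t_j$. The rounding in Lemma~\ref{lem:divide} contributes $O(nkL)$. Each hit after $t_j$ contributes at most $2$. Therefore,
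\[\sum_A\bigl\|\Delta_A-\epsilon_{ij}W_A(H_{ij},t_i)\bigr\|_1\le2h_{ij}+O(nkL)\,.\]
The surpluses in $Q_0$ have total norm $O(nkL)$. Over all groups, these errors sum to $O(Lb+L^3nk)=O(L^3b)$.

\emph{Only slow changes remain.} Up to these errors, the total surplus of $A$ is
\begin{align*}
\sum_i\Bigl(W_A(Y_i,t)-W_A(X_i,t_i)+\sum_{j<i}W_A(H_{ij},t_i)\Bigr)
&=\sum_i\bigl(W_A(Y_i,t)-W_A(Y_i,t_i)\bigr)\\
&=\sum_{j<J}\ \sum_{i>j}\ \sum_{x\in Y_i}\xi_{xA}\bigl(v_x(t_j)-v_x(t_{j+1})\bigr)\,,
\end{align*}
where we used $t_0=t$. Fix $j$. The blocks in the inner sums are not recalled by level $j$, so each difference has $\ell_1$-norm less than $q/M_j$. Let $T_\alpha$ be the number of updates of color $\alpha$ between $t_{j+1}$ and $t_j$, so that $\sum_\alpha T_\alpha\le2M_jnkq$. In coordinate $\alpha$, the squares of the differences sum to at most $qT_\alpha/M_j$. By~\eqref{eq:bernstein} and the Cauchy--Schwarz inequality, the $j$th term has $\ell_1$-norm at most
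\[\sum_{\alpha=1}^n\Bigl(\sqrt{\frac{2LqT_\alpha}{kM_j}}+Lq\Bigr)\le2nq\sqrt L+nqL\,.\]
Summing over the $k$ agents and at most $L$ levels gives $O(L^2b)$.
\end{proof}

\subsection{Exact Fairness}
At each time $t$, we repair a copy of the draft using Lemma~\ref{lem:repair}. If the result has at most $s/2$ cuts, it becomes the actual allocation. Otherwise, we use the offline allocation. The updates of the next batch are then handled by fence steps. We call the complete procedure \Settle{}.

\begin{theorem}\label{thm:settle}
There is an absolute constant $c_2$ such that the following holds. Suppose $c_2L^3nk\le s\le m$, and let $q=\lfloor s/(c_2L^3nk)\rfloor$. Then \Settle{} always holds a fair allocation with at most $s$ cuts. Against an oblivious adversary, its amortized cost is
\[O\Bigl(L^5+L^{10}\,\frac{mnk}{s^2}\Bigr)\,.\]
It takes expected polynomial time per update.
\end{theorem}
\begin{proof}
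We have $s\ge c_2L^3b$. For large $c_2$, the offline allocation has at most $s/2$ cuts, and the fence steps of a batch add at most $2b\le s/2$ more. Thus the allocation is always fair and has at most $s$ cuts. Every step takes polynomial time, and Lemma~\ref{lem:attempts} bounds the expected number of attempts.

When the conclusion of Lemma~\ref{lem:draft} holds, the repair reassigns $O(L^3b)$ beads, and the result has $O(L^3b)\le s/2$ cuts. The actual allocation then stays within $O(L^3b)$ beads of that draft for the whole batch. The conclusion fails with probability at most $1/m$, in which case we charge $2m$ for the reassignments at the two ends of the batch. Hence the expected cost of a phase is $O(L^3bq)$, plus $m$ for its start, plus the expected total number of changes of owner between consecutive drafts.

A bead has different owners in consecutive drafts only if its block was split or if it lies in a group that was just discarded or just divided. By Lemma~\ref{lem:size}, splits account for at most $b\mu$ changes per phase. A build of level $j$ replaces the groups $Z_{ij}$ for $i\ge j$, and also $Q_0$ if $j=0$. By (A3) and Lemma~\ref{lem:outliers}, each of these $O(L)$ groups consists of $O(L^2nkM_j)$ blocks. By Lemma~\ref{lem:size} and the bound on wear, each has $O(L^2nkM_j\mu+b)=O(L^2nkM_j\mu)$ beads. By Lemma~\ref{lem:attempts}, the expected number of changes caused by all builds in a phase is at most
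\[\sum_{j=0}^J\frac{4q}{M_j}\cdot O(L^3nkM_j\mu)=O(L^4b\mu)\,.\]
A phase has $bq$ updates, and $m\le b\mu$. The amortized cost is therefore
\[O\Bigl(L^3+\frac{L^4\mu}q\Bigr)=O\Bigl(L^5+\frac{L^4m}{nkq^2}\Bigr)=O\Bigl(L^5+L^{10}\,\frac{mnk}{s^2}\Bigr)\,.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The deterministic upper bound is Proposition~\ref{prop:fence}. For the randomized upper bound, let $L=\lceil c\log_2m\rceil$. If $s>m$, Proposition~\ref{prop:fence} gives constant cost. If $s<c_2L^3nk$, it gives cost $O(1+L^3\rho)$. In the remaining case, $mnk/s^2=O(\rho)$, and we apply Theorem~\ref{thm:settle}.

For the lower bounds, every update costs at least $1$. If $s+1\le k/78$, Theorem~\ref{thm:few} gives $\Omega(m/(s+1))$ for all algorithms, and $m/(s+1)\ge\rho$. Now suppose that $s+1>k/78$. Theorem~\ref{thm:det} gives the deterministic bound. For the randomized bound, apply Theorem~\ref{thm:rand} with $z=\min\{\lceil(s+1)/k\rceil,\lfloor n/2\rfloor\}$. If $z=\lceil(s+1)/k\rceil$, then $zk=\Theta(s+1)$, and the bound is $\Omega(m/(s+1))$. Otherwise, $nk/3\le zk\le s$, and the bound is $\Omega(mnk/s^2)$. Both bounds are $\Omega(\rho)$.
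\end{proof}

\appendix

\section{Block Sizes, Outlier Removal, and Sampling}
\label{sec:tools}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Bounds of this kind go back to Dietz and Sleator~\cite{Dietz1987}. Let $\Phi=\sum_xe^{|x|/(2q)}$, where the sum is over the current blocks and $|x|$ is the number of beads in $x$. Consider $q$ updates followed by a split, and let $\theta$ be the largest term of $\Phi$ just before the split. A block that gained $d\ge0$ beads had its term increase by at most $\theta d/(2q)$. Thus the updates increased $\Phi$ by at most $\theta/2$. The split replaces $\theta$ by two terms whose sum is at most $2e^{1/4}\sqrt\theta\le3\sqrt\theta$. The net increase is at most $3\sqrt\theta-\theta/2\le5$.

A phase has $b$ splits, so $\Phi\le6b\,e^{\lceil m/b\rceil/(2q)}$ at its start and after each split. Hence no block ever has more than $\lceil m/b\rceil+2q\ln(6b)+q\le\mu$ beads.
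\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outliers}]
We follow the approach of Dunagan and Vempala~\cite{Dunagan2004}. Start with $K=U$, and write $G=I+\Gamma(K)$. While some $v\in K$ has $v^\top G^{-1}v>\tau$, simultaneously remove all $v\in K$ with $v^\top G^{-1}v>\tau/2$. Suppose an iteration removes a family $P$ and leaves the matrix $G'$. Then
\[\frac{\det G'}{\det G}=\det\bigl(I-G^{-1/2}\Gamma(P)G^{-1/2}\bigr)\le\exp\bigl(-\tr(G^{-1}\Gamma(P))\bigr)\le e^{-|P|\tau/2}\,.\]
The determinant always lies between $1$ and $(1+m^2)^n$. Thus $O(n\tau^{-1}\log m)$ vectors are removed in total.

If another iteration follows, the value $v^\top G^{-1}v$ of some remaining vector has more than doubled. Then $G^{-1/2}G'G^{-1/2}\preceq I$ has an eigenvalue below $1/2$, so the determinant has at least halved. Hence there are $O(n\log m)$ iterations, each taking $\poly(n)\cdot(|U|+1)$ operations.
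\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We use the matrix Chernoff bound~\cite[Theorem~1.1]{Tropp2012} in the following form. If independent positive semidefinite $n\times n$ matrices have norm at most $1/L$ and their expectations sum to $I$, then their sum is at least $I/2$ with probability at least $1-ne^{-L/8}$.

Let $P=(F+\Gamma(X))^{-1/2}$. For each $v\in X$, take the matrix $Pvv^\top P/p$ if $v\in R$ and the zero matrix otherwise. Also take $L$ copies of the fixed matrix $PFP/L$. These matrices satisfy the hypotheses, and their sum is $P(F+\Gamma(R)/p)P$.
\end{proof}

\section{Time Complexity of \Settle{}}
\label{sec:time}

\begin{proposition}
There is an absolute constant $c_3$ such that the following holds. If $s\ge c_3n^4k\log^3m$, then a valid allocation with explicit owners can be maintained on a real RAM, against an oblivious adversary, in expected amortized time $\poly(n,\log m)\cdot(1+mnk/s^2)$.
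\end{proposition}
\begin{proof}
If $s>m$, fence steps alone suffice. Otherwise, we run \Settle{} with $L=\lceil cn\log_2m\rceil$. Its analysis requires only that each use of Lemma~\ref{lem:divide} make $O(nkL)$ cuts and have error $O(nkL)$. We first give a faster method with these guarantees.

All shares that we use have the form $y_{rA}=\phi_r^\top\psi_A$ with $\phi_r,\psi_A\in\mathbb R^{n+1}$. For the group $Z_{ij}$, take $\phi_r=(1,M_jv_r(t_i))$ and $\psi_A=\bigl(1/k,\epsilon_{ij}G_{ij}^{-1}W_A(H_{ij},t_i)\bigr)$. A subinterval of $r$ inherits $\phi_r$. We pass the intervals down a balanced binary tree whose leaves are the agents. For a node with agent set $P$, write $y_{rP}=\phi_r^\top\sum_{A\in P}\psi_A$. An interval $r$ at this node is regarded as shared in the proportions $y_{rA}/y_{rP}$ for $A\in P$.

Let the children be $P_1$ and $P_2$. Initially, send the fraction $\theta_r=y_{rP_1}/y_{rP}$ of interval $r$ to $P_1$ and the rest to $P_2$. This does not change any agent's fractional vector. Fix the intervals with $\theta_r\in\{0,1\}$. We may vary the other fractions without changing any agent's fractional vector, as long as we preserve the two matrices
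\[\sum_r\frac{\theta_r}{y_{rP_1}}\,v_r\phi_r^\top\qquad\text{and}\qquad\sum_r\frac{1-\theta_r}{y_{rP_2}}\,v_r\phi_r^\top\,.\]
These are $d=2n(n+1)$ linear equations. Given any $d+1$ fractional intervals, Gaussian elimination lets us make one of them integral. Reducing and halving as in Lemma~\ref{lem:divide} therefore makes $O(d\log m)$ cuts at this node and rounds at most $d$ single beads. Over the $k-1$ internal nodes, there are $O(n^2k\log m)=O(nkL)$ cuts, and the error is $O(n^2k)=O(nkL)$. The time is $\poly(n,\log m)$ per bead, block, and agent. We do not test all the shares for negativity. Instead, we switch to shares $1/k$ if a negative value $y_{rP}$ is encountered. This cannot happen on the event in Lemma~\ref{lem:draft}, and validity does not depend on that event.

It remains to account for the other steps. Each bead points to its block, and the blocks are kept in a heap by size. Each block stores its vector and, for each level $j$, its ancestor at time $t_j$. That ancestor stores its vector at time $t_j$ and its number of hits since then. A split takes $\poly(n,\log m)\cdot\mu$ time. There are $O(b)$ blocks, so an attempt takes $\poly(n,\log m)\cdot b$ time by Lemma~\ref{lem:outliers}. This includes the vectors $W_A$, which are found for all agents at once by summing the blocks by home. By Lemma~\ref{lem:attempts}, a phase has at most $8q$ attempts in expectation.

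For both the draft and the actual allocation, we store the number of cuts and a list of beads for each agent and color. For each color, we also keep the agents in a search tree ordered by their counts. A change of owner or a fence step then takes $O(\log m)$ time, and a repair takes $O(nk)$ time plus $O(\log m)$ per reassigned bead. We keep a list of the beads on which the two allocations differ, so that only those beads are touched when we return to the draft. The offline allocation takes $\poly(n,\log m)\cdot m$ time and is needed with probability at most $1/m$ per batch. Thus the expected amortized time is within a factor of $\poly(n,\log m)$ of the bound in Theorem~\ref{thm:settle}.
\end{proof}

\end{document}
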